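\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf A Short Proof of the Asymptotic Normality of Minimum $S$-Divergence Estimators for Discrete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum $S$-divergence estimators form a two-parameter class of alternatives to maximum likelihood, many of them robust. Ghosh (2015) stated their consistency and asymptotic normality in discrete models under seven regularity conditions. We give a short proof, based on an identity that separates the data from the parameter and on one application of H\"older's inequality. When the exponent $A$ of the data in the divergence lies in $(0,1]$, the seven conditions suffice. For $A>1$ we show by example that they do not. We prove the theorem there under one more condition, which is automatic if the true distribution has moments of all orders.
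\end{abstract}

\section{Introduction}

A parametric model can be fitted robustly by minimizing a divergence between the data and the model density. Two standard choices are the power divergences of Cressie and Read (1984) and the density power divergences of Basu et al.\ (1998). The $S$-divergence family of Ghosh et al.\ (2017) contains both. The relative frequencies enter its estimating equation through a power $A$. Unless $A=1$, the equation is nonlinear in them, and this nonlinearity must be controlled over infinitely many cells, all but finitely many of which are empty.

Theorem 1 of Ghosh (2015) asserts that the equation has a consistent and asymptotically normal sequence of roots. Its proof follows Lindsay (1994) and Basu, Shioya and Park (2011). Four lemmas linearize the estimating function at the best fitting parameter, and the random series in the first, second and third derivatives of the divergence are then treated one by one. That argument uses a uniform bound on the derivative of $t\mapsto t^A$, although for $A<1$ this derivative is infinite at every empty cell. Later work builds on it. Ghosh and Basu (2018) adapt it to penalized divergences. Roy et al.\ (2026) treat a larger family by means of a general proposition, separate limits for the random gradient and Hessian, and an extension of Lemma 4 of Ghosh (2015).

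Here we measure the residuals against the true density instead of the model density. The parameter then drops out of the nonlinear factor, by the identity (\ref{EQ:key}) below. One moment bound gives an expansion of the estimating function on a whole neighborhood, and both conclusions follow from it. We need no limit for the random Hessian, no bound on random third derivatives and no uniform integrability argument.

Some of the ingredients are borrowed. Linearizing cell by cell, and summing by dominated convergence under a condition on the square root of the density, goes back to Simpson (1987) and Lindsay (1994). Fractional powers are used to bound Taylor remainders on countable alphabets by Grabchak and Zhang (2018). The passage from an expansion to a root and its limit law is classical; see Aitchison and Silvey (1958) and van der Vaart (1998, Chapter 5).

The original statement needs three corrections.
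\begin{enumerate}
\item It is false for general $A>1$, for instance for Pearson's chi-square (Proposition \ref{PROP:counter}). In that range, and only there, we add a condition. Proposition \ref{PROP:auto} gives broad cases in which the original conditions imply it.
\item For $A\le0$ the estimating equation is undefined when the support is infinite.
\item Outside the model, the printed matrix $J_g$ must be replaced by the normalized Hessian (\ref{EQ:J}).
\end{enumerate}

Sections \ref{SEC:family} and \ref{SEC:est} describe the divergences and the estimators. Section \ref{SEC:asymp} contains the whole proof. Section \ref{SEC:range} examines the range of the tuning parameters, and Section \ref{SEC:concl} concludes.

\section{The $S$-Divergence Family}\label{SEC:family}

Fix $\alpha\ge0$ and $\lambda\in\mathbb R$, and put $A=1+\lambda(1-\alpha)$ and $B=1+\alpha-A$. For densities (probability mass functions) $g$ and $f$ on $\chi\subseteq\{0,1,2,\ldots\}$, the $S$-divergence is
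\[
S(g,f)=\sum\Big[\frac1A f^{1+\alpha}-\frac{1+\alpha}{AB}f^Bg^A+\frac1B g^{1+\alpha}\Big].
\]
If $A=0$ or $B=0$, each summand is replaced by its limit. The divergence is nonnegative and vanishes only when $g=f$ (Ghosh et al., 2017). The power divergences correspond to $\alpha=0$ and the density power divergences to $\lambda=0$. We take $A>0$ until Section \ref{SEC:neg}.

Unmarked sums run over $x\in\chi$, and the argument $x$ is usually omitted. We write $|\cdot|$ for the Euclidean norm of a vector or array and $\nabla$ for differentiation in $\theta$. The letter $c$ denotes constants that do not depend on $x$, $\theta$ or $n$.

\section{The Minimum $S$-Divergence Estimators}\label{SEC:est}

Let $X_1,\ldots,X_n$ be independent with density $g$, and let $r_n(x)$ be the proportion of them equal to $x$. The model is $\{f_\theta:\theta\in\Theta\subseteq\mathbb R^p\}$, with score $u_\theta=\nabla\log f_\theta$. Put
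\[
K(\delta)=\frac{(1+\delta)^A-1}{A},\qquad
\delta_n=\frac{r_n}{f_\theta}-1,\qquad \delta_g=\frac{g}{f_\theta}-1 .
\]
Minimizing $S(r_n,f_\theta)$ leads to the estimating equation
\begin{equation}\label{EQ:est}
U_n(\theta):=\sum K(\delta_n)f_\theta^{1+\alpha}u_\theta=0 .
\end{equation}
Let $U(\theta)$ be the same sum with $\delta_g$ in place of $\delta_n$, and define
\[
e_n=\frac{r_n}{g}-1,\qquad
\psi_\theta=\Big(\frac g{f_\theta}\Big)^{A-1}f_\theta^\alpha u_\theta=g^{A-1}f_\theta^Bu_\theta .
\]
Since $1+\delta_n=(1+\delta_g)(1+e_n)$, we have $K(\delta_n)-K(\delta_g)=(g/f_\theta)^AK(e_n)$. Therefore
\begin{equation}\label{EQ:key}
U_n(\theta)=U(\theta)+\sum g\,K(e_n)\,\psi_\theta .
\end{equation}
In the last sum $K(e_n)$ does not depend on $\theta$, and $\psi_\theta$ does not depend on the data.

\section{Asymptotic Properties of the Estimators}\label{SEC:asymp}

Let $\theta^g$ be the best fitting parameter, at which $S(g,f_\theta)$ attains a finite minimum. With all terms evaluated at $\theta=\theta^g$, set
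\begin{align}
J_g&=E_g\big[K'(\delta_g)f_\theta^\alpha u_\theta u_\theta^T\big]
-\frac1{1+\alpha}\sum K(\delta_g)\nabla^2 f_\theta^{1+\alpha},\label{EQ:J}\\
V_g&={\rm Var}_g\big[K'(\delta_g)f_\theta^\alpha u_\theta\big]={\rm Var}_g[\psi_{\theta}].\nonumber
\end{align}
Thus $-J_g$ is the termwise derivative of $U$ at $\theta^g$. Ghosh (2015) prints $\nabla^2f_\theta$ in place of $\nabla^2f_\theta^{1+\alpha}/(1+\alpha)$. The two matrices agree at the model and when $\alpha=0$, and (\ref{EQ:J}) is the form that follows from Basak and Basu (2021) and Roy et al.\ (2026).

The conditions of Ghosh (2015) are as follows. We write $u_{j\theta}$, $u_{jk\theta}$, $u_{jkl\theta}$ for the partial derivatives of $\log f_\theta$.
\begin{enumerate}
\item[(SA1)] The model is identifiable.
\item[(SA2)] The densities $f_\theta$ and $g$ have the same support $\chi$.\footnote{One may also let $g$ vanish on part of $\chi$. Put $e_n=0$ and $\psi_\theta=0$ there; the proof for $A>0$ is unchanged.}
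\item[(SA3)] Each $f_\theta(x)$ is three times differentiable in $\theta$ on an open set $\omega\subseteq\Theta$ containing $\theta^g$.
\item[(SA4)] $J_g$ is positive definite.
\item[(SA5)] For each $\theta\in\omega$, $\ \sum g^{1/2}f_\theta^\alpha\big(|u_\theta|+|u_\theta|^2+|\nabla u_\theta|\big)<\infty$.
\item[(SA6)] On $\omega$, the functions $f_\theta^\alpha|u_{jkl\theta}|$, $f_\theta^\alpha|u_{jk\theta}u_{l\theta}|$ and $f_\theta^\alpha|u_{j\theta}u_{k\theta}u_{l\theta}|$ are at most $M(x)$, where $\sum gM<\infty$ and $\sup_{\theta\in\omega}\sum f_\theta M<\infty$.
\item[(SA7)] $(g/f_\theta)^{A-1}$ is bounded uniformly in $x\in\chi$ and $\theta\in\omega$.
\end{enumerate}
The original wording of (SA5) could also mean that the sum is bounded uniformly in $\theta$. We call this stronger requirement the \emph{uniform version} of (SA5). Theorem \ref{THM:main} does not need it.

Fix a closed ball $D\subset\omega$ centered at $\theta^g$, as small as we please. Put $s=1$ if $A\le3/2$, and $s=2/(2A-1)$ if $A>3/2$. The additional condition, used only when $A>1$, is
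\begin{enumerate}
\item[(SA8)] $\sum\big(g^{1/2}\sup_{\theta\in D}|\psi_\theta|\big)^s<\infty$.
\end{enumerate}

We need two lemmas. The first is deterministic and justifies differentiation under the summation sign.

\begin{lemma}\label{LEM:smooth}
Assume (SA1)--(SA7), and let $L=\sup_{\theta\in D}(|\psi_\theta|+|\nabla\psi_\theta|)$.
\begin{enumerate}
\item[(i)] $\sum g^{1/2}|\psi_{\theta^g}|<\infty$ and $\sum gL<\infty$.
\item[(ii)] $S(r_n,f_\theta)$ and $S(g,f_\theta)$ can be differentiated twice term by term on $D$. In particular their gradients are $-(1+\alpha)U_n$ and $-(1+\alpha)U$, and $U(\theta^g)=0$, $\nabla U(\theta^g)=-J_g$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
(i) We have $\nabla\psi_\theta=(g/f_\theta)^{A-1}f_\theta^\alpha(\nabla u_\theta+Bu_\theta u_\theta^T)$. So (SA5) and (SA7) give $\sum g^{1/2}(|\psi_{\theta^g}|+|\nabla\psi_{\theta^g}|)<\infty$. Differentiating again, (SA6) and (SA7) give $|\nabla^2\psi_\theta|\le cM$. Hence $L\le c(|\psi_{\theta^g}|+|\nabla\psi_{\theta^g}|+M)$, and $\sum gL<\infty$ because $g\le g^{1/2}$.

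(ii) Subtract $A^{-1}\sum f_\theta^{1+\alpha}$ from both divergences. The first becomes a finite sum. The second becomes a series, convergent at $\theta^g$, whose terms have gradients $-(1+\alpha)A^{-1}g\psi_\theta$. Their first two derivatives are dominated by the summable function $cgL$.

It remains to treat $P_N(\theta)=\sum_{x\le N}f_\theta^{1+\alpha}$. We have $0\le P_N\le1$, and $|\nabla^3P_N|\le c\sum f_\theta M$ is bounded uniformly in $N$ and $\theta$. So the quadratic Taylor polynomials of the $P_N$ at $\theta^g$ are uniformly bounded on $D$, and hence have bounded coefficients. Thus all derivatives of $P_N$ up to order three are uniformly bounded on $D$. By the Arzel\`a--Ascoli theorem, $(P_N)$ is relatively compact in $C^2(D)$. It converges pointwise, so it converges in $C^2(D)$.
\hfill$\square$

\medskip
The second lemma controls the nonlinearity.

\begin{lemma}\label{LEM:rem}
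Let $h,L\ge0$ satisfy $\sum(g^{1/2}h)^s<\infty$ and $\sum gL<\infty$. Then
\[
a_n:=\sum g\,|K(e_n)-e_n|\,h=o_P(n^{-1/2}),\qquad b_n:=\sum g\,|e_n|\,L=o_P(1).
\]
\end{lemma}

\noindent\textbf{Proof:}
The binomial variance gives $E[nge_n^2]\le1$, so $E|e_n|\to0$ for each $x$. Also $E|e_n|\le E[r_n/g]+1=2$. Hence $Eb_n\to0$ by dominated convergence.

The function $K(e)-e$ is continuous on $[-1,\infty)$, is $O(e^2)$ at $0$, and is $O(e^{\max(1,A)})$ at infinity. Therefore
\[
|K(e)-e|\le c\big(|e|^{3/2}+|e|^{\max(A,3/2)}\big).
\]
The two exponents are $1/t+1/2$ with $t=1$ and $t=s$. In both cases $t\le1$ and $\sum(g^{1/2}h)^t<\infty$. By the subadditivity of $y\mapsto y^t$ and then H\"older's inequality,
\begin{align*}
E\Big[\Big(\sqrt n\sum g\,|e_n|^{1/t+1/2}h\Big)^t\Big]
&\le\sum(g^{1/2}h)^t\,E\big[(nge_n^2)^{t/2}\,|e_n|^{1-t/2}\big]\\
&\le\sum(g^{1/2}h)^t\,(E|e_n|)^{1-t/2}.
\end{align*}
This tends to zero by dominated convergence. Markov's inequality gives both claims.
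\hfill$\square$

\begin{theorem}\label{THM:main}
Let $A>0$. Assume (SA1)--(SA7), and also (SA8) if $A>1$. Then there is a sequence $\hat\theta_n$ that is consistent for $\theta^g$ and solves (\ref{EQ:est}) with probability tending to one. For every such sequence,
\[
\sqrt n(\hat\theta_n-\theta^g)\ \stackrel{\mathcal D}{\longrightarrow}\ N_p\big(0,\,J_g^{-1}V_gJ_g^{-1}\big).
\]
\end{theorem}

\noindent\textbf{Proof of consistency:}
Put
\[
Z_n=\sum g\,e_n\psi_{\theta^g}=\frac1n\sum_{i=1}^n\psi_{\theta^g}(X_i)-E_g[\psi_{\theta^g}].
\]
Since $\sum g|\psi_{\theta^g}|^2\le(\sum g^{1/2}|\psi_{\theta^g}|)^2<\infty$, the central limit theorem gives $\sqrt nZ_n\to N_p(0,V_g)$ in distribution. To compare the last sum in (\ref{EQ:key}) with $Z_n$, write
\begin{align*}
K(e_n)\psi_\theta-e_n\psi_{\theta^g}
&=(K(e_n)-e_n)\,\psi_{\theta^g}+K(e_n)\,(\psi_\theta-\psi_{\theta^g})\\
&=(K(e_n)-e_n)\,\psi_{\theta}+e_n\,(\psi_\theta-\psi_{\theta^g}).
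\end{align*}
If $A\le1$, take $h=|\psi_{\theta^g}|$ and use the first line, noting that $|K(e)|\le|e|/A$. If $A>1$, take $h=\sup_{\theta\in D}|\psi_\theta|$ and use the second. In either case, for $\theta\in D$, the left side has norm at most
\[
|K(e_n)-e_n|\,h+c\,|e_n|\,L\,|\theta-\theta^g| .
\]
Lemma \ref{LEM:rem} applies to $h$ and $L$, by Lemma \ref{LEM:smooth}(i) and, if $A>1$, by (SA8). Also $U(\theta^g+v)=-J_gv+o(|v|)$ by Lemma \ref{LEM:smooth}(ii). So (\ref{EQ:key}) gives, simultaneously for all $\theta^g+v\in D$,
\begin{equation}\label{EQ:exp}
\big|U_n(\theta^g+v)-Z_n+J_gv\big|\le a_n+cb_n|v|+o(|v|),
\end{equation}
where the last term is nonrandom and does not depend on $n$.

Let $\kappa>0$ be the least eigenvalue of $J_g$. By (\ref{EQ:exp}),
\[
\sup_{|v|=n^{-1/4}}\sqrt n\;v^TU_n(\theta^g+v)\le-\kappa+n^{1/4}(|Z_n|+a_n)+cb_n+o(1)=-\kappa+o_P(1).
\]
Thus, with probability tending to one, $S(r_n,f_\theta)$ has a positive outward derivative at every boundary point of the ball $|\theta-\theta^g|\le n^{-1/4}$. A minimizer $\hat\theta_n$ over this ball is then an interior point, and so solves (\ref{EQ:est}). It is consistent by construction, and measurable because the sample takes countably many values.

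\medskip
\noindent\textbf{Proof of asymptotic normality:}
Take any consistent sequence of roots and put $v_n=\hat\theta_n-\theta^g$. By (\ref{EQ:exp}),
\[
J_gv_n=Z_n+o_P(n^{-1/2})+o_P(1)\,|v_n| .
\]
Hence $(\kappa-o_P(1))|v_n|\le|Z_n|+o_P(n^{-1/2})$, so $v_n=O_P(n^{-1/2})$. Substituting this back gives $\sqrt n\,v_n=J_g^{-1}\sqrt nZ_n+o_P(1)$, and the result follows.
\hfill$\square$

\begin{corollary}
Suppose in addition that $g=f_\theta$. Then the limit law does not depend on $\lambda$. Its matrices are $J_g=\sum f_\theta^{1+\alpha}u_\theta u_\theta^T$ and $V_g=\sum f_\theta^{1+2\alpha}u_\theta u_\theta^T-\xi\xi^T$, where $\xi=\sum f_\theta^{1+\alpha}u_\theta$.
\end{corollary}

\noindent\textbf{Proof:}
Here $\theta^g=\theta$ and $\delta_g=0$, while $K(0)=0$ and $K'(0)=1$.
\hfill$\square$

\bigskip
\noindent\textbf{Example: Poisson and Geometric Models}\\
Let $g=f_{\theta^g}$ in either model. As a function of $x$, the ratio $g/f_\theta$ is proportional to $\exp\{(\eta(\theta^g)-\eta(\theta))x\}$, with $\eta(\theta)=\log\theta$ or $\log(1-\theta)$. So (SA7) fails unless $A=1$. The proof above, however, uses (SA7) only to obtain Lemma \ref{LEM:smooth}(i), which can be checked directly.

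Near $\theta^g$ the derivatives of $\log f_\theta(x)$ are $O(1+x)$, and $g$ decays at least exponentially. Thus (SA1)--(SA6) hold. For any $\epsilon>0$ we have $L(x)\le c(1+x)^2\exp(\epsilon x)$ once $D$ is small enough. This gives both Lemma \ref{LEM:smooth}(i) and (SA8). The conclusions of Theorem \ref{THM:main} therefore hold in both models for every $A>0$.

\section{Range of the Tuning Parameters}\label{SEC:range}

For $0<A\le1$, Theorem \ref{THM:main} uses only the original conditions. This range contains the Hellinger distance, all density power divergences, and the values $0.1\le\alpha\le0.25$, $-0.5\le\lambda\le-0.3$ recommended by Ghosh (2015). We now discuss the other values of $A$. Nothing in this section is needed for Theorem \ref{THM:main}.

\subsection{The Case $A>1$}

The added condition is often no restriction.

\begin{proposition}\label{PROP:auto}
Conditions (SA1)--(SA7) imply (SA8) in each of the following cases.
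\begin{enumerate}
\item[(a)] $\sum g^{s/(6-2s)}<\infty$. This holds for every $A$ if $g$ has moments of all orders, and for $A\le3/2$ it reads $\sum g^{1/4}<\infty$.
\item[(b)] $p=1$, $A\le3/2$, and the uniform version of (SA5) holds.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof:}
Let $h=\sup_{\theta\in D}|\psi_\theta|$.

(a) Since $f_\theta\le1$, (SA6) gives $(f_\theta^\alpha|u_{j\theta}|)^3\le M$. So $h\le cM^{1/3}$ by (SA7), and H\"older's inequality gives
\[
\sum(g^{1/2}h)^s\le c\sum g^{s/6}(gM)^{s/3}\le c\Big(\sum g^{s/(6-2s)}\Big)^{1-s/3}\Big(\sum gM\Big)^{s/3}.
\]
If $g$ has all moments, it decays faster than every power of $x$, so each positive power of $g$ is summable.

(b) Here $s=1$ and $h\le|\psi_{\theta^g}|+\int_D|\nabla\psi_\theta|\,d\theta$. Multiply by $g^{1/2}$ and sum, noting that $\sum g^{1/2}|\nabla\psi_\theta|$ is bounded on $D$.
\hfill$\square$

\medskip
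Nevertheless (SA8) cannot be dropped. When $B<0$, a single observation in a very improbable cell can dominate the estimating equation. For $\alpha=0$ the next result covers every $A>1$. Its last assertion applies in particular to Pearson's chi-square, where $A=2$ and $B=-1$.

\begin{proposition}\label{PROP:counter}
Let $A>1+\alpha$. There is a one-parameter model containing $g$ and satisfying (SA1)--(SA7) in which no sequence of roots has the limit law of Theorem \ref{THM:main}. If also $A>3/2$, the model can be chosen to satisfy the uniform version of (SA5).
\end{proposition}

\noindent\textbf{Proof:}
Split $\{2,3,\ldots\}$ into blocks $\chi_k$ of sizes $N_k$, $k\ge1$. Fix a smooth function $\phi$ supported in $(1,4)$ with $\phi'=1$ on $[2,3]$, and put
\[
n_k=16^k,\qquad \gamma_k=\frac{2^{-k-2}}{N_k},\qquad w_k(\theta)=n_k^A\gamma_k^{-B}\phi(4^k\theta).
\]
The $w_k$ have disjoint supports. Since $B<0$, we can take $N_k$ so large that $w_k$ and its first three derivatives are at most $2^{-k}$ in absolute value. On $\Theta=\omega=(-1/2,1/2)$ define the densities
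\[
f_\theta(0)=\frac12-\frac\theta4-\sum_{k\ge1}2^{-k-2}w_k(\theta),\qquad
f_\theta(1)=\frac{1+\theta}4,\qquad
f_\theta(x)=\gamma_k(1+w_k(\theta))\ \text{ on }\chi_k .
\]
Let $g=f_0$, so that $\theta^g=0$.

The value $f_\theta(1)$ identifies $\theta$, and $1/2\le f_\theta/g\le3/2$. The first three derivatives of $\log f_\theta(x)$ are bounded uniformly in $x$ and $\theta$, and for each $\theta$ they vanish for all but finitely many $x$. Also $u_0(1)=1$ and $u_0(2)=0$, so $J_g>0$ and $V_g>0$. Hence (SA1)--(SA7) hold.

Take $n=n_k$ with $k\ge2$, and let $\sqrt n\,\theta\in[2,3]$. In
\[
A\,U_n(\theta)=\sum r_n^Af_\theta^Bu_\theta-\sum f_\theta^{1+\alpha}u_\theta ,
\]
the second sum and the terms $x=0,1$ of the first are bounded uniformly in $k$. The remaining terms of the first sum vanish outside $\chi_k$ and are nonnegative on $\chi_k$. An occupied cell of $\chi_k$ contributes at least
\[
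n_k^{-A}\gamma_k^B\,(1+w_k(\theta))^{B-1}w_k'(\theta)\ge(3/2)^{B-1}4^k .
\]
The probability that $\chi_k$ is empty is at most $\exp(-2^{-k-2}n_k)$, which tends to zero. So, with probability tending to one as $k\to\infty$, no root satisfies $\sqrt{n_k}\,\theta\in[2,3]$. But the asserted normal limit gives $[2,3]$ positive probability.

Finally, $|u_\theta|+|u_\theta|^2+|\nabla u_\theta|\le c\,n_k^{A+1}\gamma_k^{-B}$ on $\chi_k$. The contribution of $\chi_k$ to the sum in (SA5) is therefore at most
\[
c\,N_k\gamma_k^{1/2+\alpha}\,n_k^{A+1}\gamma_k^{-B}\le c\,n_k^{A+1}\gamma_k^{A-3/2}
\]
for every $\theta$, with $c$ independent of $k$ and $N_k$. If $A>3/2$, enlarging $N_k$ makes this less than $2^{-k}$.
\hfill$\square$

\subsection{The Case $A\le0$}\label{SEC:neg}

Now $K(-1)=-\infty$, where $K(\delta)=\log(1+\delta)$ if $A=0$. So (\ref{EQ:est}) is undefined as soon as a cell is empty, as Ghosh and Basu (2018) point out. If $\chi$ is infinite, this happens for every sample.

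If $\chi$ is finite, the conclusions of Theorem \ref{THM:main} hold for every real $A$ under (SA1)--(SA4). Indeed, no cell is empty with probability tending to one, and on that event (\ref{EQ:key}) holds and Lemma \ref{LEM:smooth} is immediate. Lemma \ref{LEM:rem} follows from $e_n=O_P(n^{-1/2})$ and $K(e_n)-e_n=O_P(n^{-1})$. The proof given for $A>1$ then applies unchanged.

\section{Conclusion}\label{SEC:concl}

The consistency and asymptotic normality of minimum $S$-divergence estimators follow from the identity (\ref{EQ:key}) and the first two binomial moments. The conditions of Ghosh (2015) suffice for $0<A\le1$, for every $A>0$ when the true distribution has all moments, and for every $A$ when the support is finite.

For $A>1$ and heavy tails they do not suffice in general, under either reading of (SA5), and (SA8) repairs the statement. We do not claim that (SA8) is the weakest repair. In particular, we have not decided whether it can be dropped when $1<A\le1+\alpha$, or when $p\ge2$, $1<A\le3/2$ and the uniform version of (SA5) is assumed.

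\end{document}
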